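# A Maximum Principle for Gently Curved Cracks with Nonpenetration Condition

Claude

*Autonomous unpublished manuscript*

The Lamé system has no maximum principle, yet Newton iterates for frictionless crack problems have been observed to open the crack monotonically. We ask for which smooth interior cracks in a homogeneous body this must happen. For the penalized problem, monotonicity for all loads and penalty parameters is equivalent to a maximum principle for the operator that maps the normal jump to the normal stress. We prove this principle for a single crack that is far from the outer boundary and nearly flat, in anisotropic plane bodies and in isotropic three-dimensional ones. In the plane, flatness in $C^{2,\alpha}$ suffices and flatness in $C^2$ does not. A circular arc in the isotropic plane obeys the principle exactly up to an opening angle of about $37.9^\circ$. A weaker explicit condition gives global convergence and covers such arcs up to $140^\circ$, whereas two close parallel cracks can prevent convergence. For these materials we also prove, without any smallness assumption, that the contact pressure is bounded up to the crack tips or front.

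*Keywords: cracks with nonpenetration; maximum principle; semismooth Newton method; M-matrix; Lewy–Stampacchia inequality; linear elasticity*

## 1. INTRODUCTION

This article concerns an order structure in crack problems and its consequences for Newton's method. The equilibrium of an elastic body whose crack faces may touch but not overlap is described by

$$\text{minimize } \tfrac12\langle Lu,u\rangle-\langle f,u\rangle\qquad\text{subject to }\Lambda u\ge0,\tag{1}$$

where $L$ is the Lamé operator and $\Lambda u$ is the normal jump across the crack; see [1].

Hintermüller, Kovtunenko, and Kunisch [2] proved that a semismooth Newton method for the penalized form of (1) converges locally superlinearly. In the discrete case they eliminated all unknowns except the jump, which leaves the matrix $\hat M=(\Lambda L^{-1}\Lambda^\top)^{-1}$. They obtained global convergence when $\hat M$ is a sufficiently small perturbation of an $M$-matrix; compare [3, 4]. The evidence for this structure was numerical. In their tests with three parallel cracks the method always converged, and the jump frequently increased from one iterate to the next.

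Elasticity has no maximum principle, so this behavior calls for an explanation. We therefore ask: *for which cracks does the operator $M=(\Lambda L^{-1}\Lambda^*)^{-1}$ have the sign pattern of an $M$-matrix?* We say that such a crack obeys the maximum principle.

For flat cracks in an unbounded isotropic body, $M$ is a multiple of $(-\Delta)^{1/2}$. The resulting comparison theorems are classical [5]. For planar cracks, a monotonically convergent active set method was obtained in [6] from a Papkovich–Neuber representation. A reduction to the half-Laplacian also underlies the regularity theory for flat contact in [7]. On a curved crack, however, sliding changes the normal stress, an effect familiar from fault mechanics [8]. The slip must then be eliminated by inverting a nonlocal operator, and the sign of the result must be controlled up to the tips. We know of no earlier maximum principle in this situation.

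We consider smooth interior cracks in homogeneous bodies, anisotropic for $d=2$ and isotropic for $d=3$. Our results are as follows.

- For every such crack the off-diagonal kernel of $M$ is bounded above. It is negative for a single nearly flat crack far from the outer boundary (Theorem 2.1).
- For every such crack the contact pressure is bounded (Theorem 2.2). In [2] it is only an element of $H^{1/2}_{00}(\Gamma)^*$. Earlier regularity results include global Besov estimates for the displacement [9] and expansions at the tip of a straight crack [10].
- The penalized Newton method is monotone for all data exactly when the maximum principle holds. It converges globally under a weaker, explicit condition (Theorem 2.3).
- For nearly flat plane cracks, a Galerkin discretization of the jump gives an $M$-matrix for every mesh size (Theorem 3.1).
- For circular arcs in the isotropic plane we find the exact threshold (Theorem 4.1). Uniformly small curvature does not imply the maximum principle (Theorem 4.2). For two close parallel cracks the penalized method can fail to converge (Theorem 4.3).

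Cycles of active set methods are known for specially constructed matrices [11, 12]. Theorem 4.3 shows that elasticity itself produces such matrices. The recent study [13] concerns the mesh dependence of the unpenalized method and proves its convergence in function space for a scalar thin obstacle problem. We do not treat cracks that reach the outer boundary, nor finite elements in the bulk, so the particular experiments of [2] are not covered.

In section 2 we analyze the continuous problem and the Newton method. Section 3 deals with the discretization. Section 4 contains the three examples that delimit the theory.

## 2. THE MAXIMUM PRINCIPLE FOR CONTINUOUS PROBLEMS

### 2.1. Reduced Crack Problems

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain whose boundary is divided into nonempty relatively open parts $\Gamma_D$ and $\Gamma_N$. The elasticity tensor $c$ is constant, symmetric, and positive definite. The crack $\Gamma$ has unit normal $\nu$, its closure lies in $\Omega$, and $\Omega\setminus\bar\Gamma$ is connected. Throughout we assume one of the following.

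**(A2)** $d=2$, and $\Gamma$ is a finite union of simple $C^{2,\alpha}$ arcs with disjoint closures, where $0<\alpha<1$.

**(A3)** $d=3$, the material is isotropic, and $\Gamma$ is a smoothly bounded part of a closed $C^\infty$ surface.

On $\{u\in H^1(\Omega\setminus\bar\Gamma)^d:u=0\text{ on }\Gamma_D\}$ we set

$$\langle Lu,u\rangle=a(u,u)=\int c\,\varepsilon(u):\varepsilon(u)\,dx,\qquad\langle f,u\rangle=\int_{\Gamma_N}g\cdot u\,ds,\qquad\Lambda u=[\![u]\!]\cdot\nu,$$

with a traction $g\in L^2(\Gamma_N)^d$. The operator $\Lambda$ maps onto $V=H^{1/2}_{00}(\Gamma)$. For $b\in V^d$ and $v\in V$ define

$$w(b,b)=\min\{a(u,u):[\![u]\!]=b\},\qquad m(v,v)=\min\{w(b,b):b\cdot\nu=v\}.$$

Both forms are bounded and coercive, and the operator of $m$ is $M=(\Lambda L^{-1}\Lambda^*)^{-1}$. Put $v^\circ=\Lambda L^{-1}f$ and $q=Mv^\circ$. Then the normal jump $v$ and the contact pressure $\lambda$ of (1) are determined by

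$$v\ge0,\qquad\lambda=Mv-q\ge0,\qquad\langle\lambda,v\rangle=0.\tag{2}$$

Thus $q$ is the normal stress on a crack that is held closed but slides freely. We also admit $\Omega=\mathbb R^d$. In that case a load is any $q\in V^*$, and we write $w_\infty$ for $w$.

Let $v^\pm=\max(\pm v,0)$. We say that $\Gamma$ *obeys the maximum principle* if

$$m(v^+,v^-)\le0\qquad\text{for all }v\in V.\tag{3}$$

This is the Beurling–Deny condition [14]. For symmetric positive definite matrices it characterizes $M$-matrices. The symbol $\lesssim$ denotes an inequality up to a constant factor.

**Lemma 2.1.** *The openings $v^\circ$ produced by all loads are dense in $V$.*

**Proof.** Only bounded $\Omega$ needs an argument. If $p\in V^*$ annihilates all $v^\circ$, then $u=L^{-1}\Lambda^*p$ has zero trace and zero traction on $\Gamma_N$. Its extension by zero across $\Gamma_N$ solves an elliptic system with constant coefficients and is therefore analytic. Since $\Omega\setminus\bar\Gamma$ is connected, $u=0$. Hence $p=0$. ∎

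**Lemma 2.2.** *The form $w-w_\infty$ has a kernel bounded by $c_1\rho^{-d}$, where $\rho=\operatorname{dist}(\Gamma,\partial\Omega)$ and $c_1$ depends only on $c$.*

**Proof.** By a nonnegative partition of unity, write $b=\sum b_j$ with $b_j$ supported in a ball $B(x_j,\rho/8)$, $x_j\in\Gamma$. Let $u_j$ be the double layer potential with jump $b_j$. It is $a$-orthogonal in $\mathbb R^d$ to all finite-energy fields without jump.

Take cutoffs $\chi_j$ equal to $1$ on $B(x_j,\rho/4)$ and supported in $B(x_j,\rho/2)$. By the decay of the potential, the fields $y_j=(1-\chi_j)u_j$ satisfy $\|\nabla y_j\|_2\lesssim\rho^{-d/2}\|b_j\|_1$, and they have no jump. For $\tilde u=\sum\chi_ju_j$ and $y=\sum y_j$, orthogonality gives $a(\tilde u,\tilde u)=w_\infty(b,b)+a(y,y)$.

Let $z\in H^1(\Omega)^d$. Korn's inequality provides an extension $z_j$ of $z$ from $B(x_j,\rho)$ to $\mathbb R^d$ with $\|\varepsilon(z_j)\|_2\lesssim\|\varepsilon(z)\|_2$. Hence

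$$|a(\chi_ju_j,z)|=|a(y_j,z_j)|\lesssim\rho^{-d/2}\|b_j\|_1\|\varepsilon(z)\|_2.$$

Minimizing the energy of $\tilde u+z$ over $z$ vanishing on $\Gamma_D$ yields $|w(b,b)-w_\infty(b,b)|\lesssim\rho^{-d}\|b\|_1^2$. Polarization completes the proof. ∎

### 2.2. The Kernel of the Reduced Operator

We use two smallness conditions with a parameter $\eta>0$.

**(G2)** $\Gamma$ is one plane arc of length $\ell$, its curvature satisfies $\ell\|\kappa\|_\infty+\ell^{1+\alpha}[\kappa]_{C^\alpha}\le\eta$, and $\operatorname{dist}(\Gamma,\partial\Omega)\ge\ell/\eta$.

**(G3)** $\Gamma$ is the graph of a smooth function $\phi$ over a fixed smooth bounded domain $\omega\subset\mathbb R^2$, with $\|\phi\|_{C^l(\bar\omega)}\le\eta$ and $\operatorname{dist}(\Gamma,\partial\Omega)\ge1/\eta$.

For given $\eta$, every sufficiently short piece of a $C^{2,\alpha}$ curve in $\Omega$ satisfies (G2).

**Theorem 2.1.** *Assume* (A2) *or* (A3).

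(a) *There is a kernel $k$ such that*

$$m(v_1,v_2)=-\iint k(x,y)\,v_1(x)v_2(y)\,ds_x\,ds_y$$

*for all Lipschitz functions with disjoint compact supports in $\Gamma$. With a continuous function $k_0>0$ on $\bar\Gamma$,*

$$\big||x-y|^dk(x,y)-k_0(x)\big|\lesssim|x-y|\qquad\text{a.e. on }\Gamma\times\Gamma.\tag{4}$$

*If $\Omega$ is bounded, then $q\in L^\infty(\Gamma)$ for every traction $g$.*

(b) *There is $\eta=\eta(c,\alpha)>0$ such that* (G2) *implies $k>0$. There are $l$ and $\eta>0$, depending on $c$ and $\omega$, such that* (G3) *implies $k>0$.*

**Proof for $d=2$.** *Step 1: the energy.* For a unit vector $e$ let

$$Y(e)=\min\{c\,\xi:\xi\ \mid\ \xi=\xi^\top,\ e\cdot\xi e=1\}.$$

Parametrize each arc with constant speed by $z:(-1,1)\to\mathbb R^2$, and let $J$ be the disjoint union of the parameter intervals. We use the classical dislocation energy [15]:

$$\begin{gathered}w_\infty(b,b)=\iint b'(s)\cdot\mathcal E(z(s)-z(r))\,b'(r)\,ds\,dr,\\ \mathcal E(x)=-\frac1{4\pi^2}\int_{S^1}Y(e)\log|e^\perp\cdot x|\;e\otimes e\,de.\end{gathered}\tag{5}$$

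To derive it, note that the displacement gradient off $\Gamma$ has as its curl, up to sign, the measure $\mu=b'\,ds$ of total mass zero. Minimizing the energy at each frequency $\xi$ gives $(2\pi)^{-2}\int Y(e)|e\cdot\hat\mu|^2|\xi|^{-2}d\xi$ with $e=\xi^\perp/|\xi|$. Integration in $|\xi|$ gives (5).

The function $\mathcal E$ is smooth off the origin, and

$$\mathcal E(\tau x)=\mathcal E(x)-\frac{\log|\tau|}{\pi}B,\qquad B=\frac1{4\pi}\int_{S^1}Y(e)\,e\otimes e\,de>0.$$

On a single arc put $\zeta(s,r)=(z(s)-z(r))/(s-r)$ and $F=\mathcal E(\zeta)$. Then $\mathcal E(z(s)-z(r))=-\pi^{-1}B\log|s-r|+F(s,r)$. The derivatives $\zeta_s,\zeta_r$ are bounded by $\|z''\|_\infty$, and

$$\zeta_{sr}=\frac1{s-r}\int_0^1(2\tau-1)\,z''(\tau s+(1-\tau)r)\,d\tau.\tag{6}$$

Hence $|F_{sr}|\lesssim|s-r|^{\alpha-1}$.

Call an operator on $J$ *weakly singular* if its kernel is $O(|s-r|^{\alpha-1})$ on each interval and bounded between different intervals. Let $P=(-d^2/ds^2)^{1/2}$ and the Hilbert transform $H$ act on each interval separately, after extension by zero. Their off-diagonal kernels are $-1/(\pi(s-r)^2)$ and $1/(\pi(s-r))$. Integrating by parts in (5) and using Lemma 2.2, we find that the operator of $w$ is $BP$ plus a weakly singular operator.

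*Step 2: a moving frame.* Put $\varrho=|B^{-1/2}\nu|$, $e_1=B^{-1/2}\nu/\varrho=(\cos\theta,\sin\theta)^\top$, and $e_2=e_1^\perp$. Write

$$B^{1/2}b=ye_1+te_2,\qquad\text{so that}\qquad b\cdot\nu=\varrho y.\tag{7}$$

Then $w(b,b)=\langle Ny,y\rangle+2\langle Cy,t\rangle+\langle Dt,t\rangle$, where

$$N=P+T_N,\qquad D=P+T_D,\qquad Cy=H(\theta'y)+T_Cy.$$

Apart from components of the weakly singular kernel of Step 1, the kernels of $T_N,T_D$ and of $T_C$ are, respectively,

$$\frac{1-\cos(\theta(s)-\theta(r))}{\pi(s-r)^2}\qquad\text{and}\qquad\frac{\sin(\theta(s)-\theta(r))-\theta'(r)(s-r)}{\pi(s-r)^2}.\tag{8}$$

Since $\theta\in C^{1,\alpha}$, all three operators are weakly singular.

*Step 3: elimination of the slip.* Let $G=P^{-1}$, $s=\cos\phi$, and $r=\cos\psi$. The identities $H(\sin n\phi)=\cos n\phi$ and $P(\sin n\phi)=n\sin n\phi/\sin\phi$ give the kernels

$$\begin{aligned}G(s,r)&=\frac2\pi\sum_{n\ge1}\frac{\sin n\phi\,\sin n\psi}{n}\in\Big(0,\ \frac1\pi\log\frac2{|s-r|}\Big],\\ (GH)(s,r)&=-\frac2\pi\sum_{n\ge1}\frac{\sin n\phi\,\cos n\psi}{n}\in[-1,1],\\ (H^*GH)(s,r)&=-\frac1\pi\log(2|s-r|).\end{aligned}$$

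Consequently $GC$ has a bounded kernel, and the kernel of $C^*GC$ is at most logarithmically singular. By coercivity, $D^{-1}$ is bounded on $L^2$. The resolvent identity gives

$$S:=C^*D^{-1}C=C^*GC-(GC)^*(T_D-T_DD^{-1}T_D)\,GC.\tag{9}$$

The last term maps $L^1$ to $L^\infty$, so it has a bounded kernel. Therefore

$$m(\varrho y,\varrho y)=\langle(P+T)y,y\rangle,\qquad T=T_N-S\ \text{ weakly singular}.\tag{10}$$

This proves (4) with $k_0=1/(\pi\varrho^2)$.

By Green's formula, the load acts on jumps through the traction of the uncracked body, which is bounded on $\Gamma$. Denote the resulting functional by $\int(f_1y+f_2t)$. Eliminating $t$ leaves the load $f_1-C^*D^{-1}f_2$. It is bounded, because $C^*D^{-1}=(GC)^*(I-T_DD^{-1})$ maps $L^2$ to $L^\infty$.

Under (G2), scale to $\ell=2$. Then $\theta'$ and the bounds for $T_N,T_D,T_C$ are $O(\eta)$, and $D^{-1}$ is uniformly bounded for small $\eta$. Thus $|T(s,r)|\lesssim\eta|s-r|^{\alpha-1}$, with a constant depending only on $c$ and $\alpha$. For small $\eta$ this is less than $1/(\pi(s-r)^2)$, which proves (b).

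**Proof for $d=3$.** We use two known facts. First, $w_\infty$ is given by a classical pseudodifferential operator of order one on the closed surface, with principal symbol

$$|\xi|\Big(\frac Y4(\nu\otimes\nu+\hat\xi\otimes\hat\xi)+\frac{\mu_L}2\,\hat\xi^\perp\otimes\hat\xi^\perp\Big),\qquad Y=\frac{4\mu_L(\lambda_L+\mu_L)}{\lambda_L+2\mu_L}.$$

Here $\hat\xi=\xi/|\xi|$, and $\lambda_L,\mu_L$ are the Lamé constants [16]. Second, a classical matrix operator of order one with even, positive definite principal symbol is Fredholm of index zero from $\tilde H^s_p(\Gamma)$ to $H^{s-1}_p(\Gamma)$ if $1<p<\infty$ and $|s-1/p|<1/2$ [17, 18].

Write $b=v\nu+t$ with $t$ tangential, and let $N,C,D$ be the blocks of $w$ as before. Up to the bounded kernels of Lemma 2.2, $N$ and $D$ have order one and $C$ has order zero. The kernel of $N$ comes from two differentiations of the Kelvin matrix. It equals $-\frac Y{8\pi}|x-y|^{-3}+O(|x-y|^{-2})$. It remains to prove that the kernel of $S=C^*D^{-1}C$ is $O(|x-y|^{-2})$ up to the front.

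Take $p=4$ and $s=5/8$. The Fredholm operator $D$ is injective by coercivity, hence invertible. We have $L^4\subset H_4^{-3/8}$ and $H_4^{5/8}\subset L^\infty$, and operators of order zero preserve $H^{5/8}_4$. Together with duality and $V\subset L^4$, this gives

$$D^{-1}C:L^1\to L^{4/3},\qquad D^{-1}:L^{4/3}\to L^4,\qquad C^*D^{-1}:L^4\to L^\infty.\tag{11}$$

The last property shows, as before, that $q$ is bounded.

Let a prime denote the commutator with a coordinate function $x_j$. It lowers the order by one. Operators of order zero are bounded on $L^{4/3}$ and $L^4$. Those of order $-1$ advance one step in the chain $L^1\to L^{4/3}\to L^4\to L^\infty$, and those of order $-2$ advance two steps. Bounded kernels have all these properties. Since $(D^{-1})'=-D^{-1}D'D^{-1}$,

$$\begin{aligned}S''={}&(C^*)''D^{-1}C+C^*D^{-1}C''+2(C^*)'D^{-1}C'-C^*D^{-1}D''D^{-1}C\\&-2(C^*)'D^{-1}D'D^{-1}C-2C^*D^{-1}D'D^{-1}C'+2C^*D^{-1}D'D^{-1}D'D^{-1}C.\end{aligned}$$

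By (11), every term maps $L^1$ to $L^\infty$. Hence $(x_j-y_j)^2S(x,y)$ is bounded for each $j$. This proves (4) with $k_0=Y/(8\pi)$.

For (b) it suffices to consider a sequence of graphs with $\phi\to0$ in $C^\infty$ and $\operatorname{dist}(\Gamma,\partial\Omega)\to\infty$. In graph coordinates the full symbols converge to those of the flat crack, and the kernels of Lemma 2.2 tend to zero. Thus $D^{-1}$ is uniformly bounded in the spaces above. For the flat crack $C=0$ by reflection symmetry, so $C$ and its commutators tend to zero in the norms used. Every term of $S''$ contains such a factor. The constant in the remainder of $N$ also tends to zero. Hence so does the constant in (4), and eventually $k>0$. ∎

### 2.3. Comparison and Boundedness of the Multiplier

By (4), $k$ is positive near the diagonal and bounded elsewhere. Hence

$$\beta:=\operatorname{ess\,sup}k^-<\infty.$$

Lipschitz functions whose positive and negative parts have disjoint compact supports are dense in $V$. Indeed, replace $v\in C_c^1(\Gamma)$ by $(v-\tau)^+-(v+\tau)^-$ and let $\tau\downarrow0$. The maps $v\mapsto v^\pm$ are continuous on $V$, so

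$$m(v^+,v^-)\le\beta\int_\Gamma v^+\int_\Gamma v^-\qquad\text{for all }v\in V.\tag{12}$$

Conversely, (3) forces $k\ge0$. Thus **the maximum principle holds if and only if $\beta=0$**. In particular, it holds in the situations of Theorem 2.1(b).

**Theorem 2.2.** *Assume* (A2) *or* (A3).

(a) *If $\beta=0$ and $q_1\le q_2$, then the solutions of* (2) *satisfy $v_1\le v_2$.*

(b) *If $q\in L^\infty(\Gamma)$, in particular for every traction on a bounded body, then $\lambda\in L^\infty(\Gamma)$ and*

$$0\le\lambda\le q^-+\beta\int_\Gamma v.\tag{13}$$

**Proof.** (a) Put $y=v_1-v_2$. Testing the two variational inequalities with $v_1-y^+$ and $v_2+y^+$ gives $m(y,y^+)\le0$. Hence $m(y^+,y^+)\le m(y^-,y^+)\le0$.

(b) Let $0\le\phi\in V$, $\tau>0$, and $y=\tau\phi-v$. Then $y^+\le\tau\phi$ and $y^-\le v$. Since $0\le\tau\phi-y^+\le v$, complementarity gives $\tau\langle\lambda,\phi\rangle=\langle\lambda,y^+\rangle$. Using (12), we obtain

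$$\begin{aligned}\tau\langle\lambda,\phi\rangle&=\tau m(\phi,y^+)-m(y^+,y^+)+m(y^-,y^+)-\langle q,y^+\rangle\\&\le\frac{\tau^2}4m(\phi,\phi)+\tau\int_\Gamma\Big(q^-+\beta\int_\Gamma v\Big)\phi.\end{aligned}$$

Divide by $\tau$ and let $\tau\to0$. ∎

Estimate (13) is of Lewy–Stampacchia type; see [19] for scalar nonlocal operators. It shows that the complementarity conditions (2) hold pointwise almost everywhere.

### 2.4. Global Convergence and Monotonicity

For $\gamma>0$ let $v^\gamma$ be the solution of the penalized equation $Mv-\gamma v^-=q$. In terms of $v^{(n)}=\Lambda u^{(n)}$, Algorithm 1 of [2] reads as follows.

**Algorithm 1.**

**(0)** *Choose $v^{(0)}\in V$; set $n=0$.*

**(1)** *Set $A_n=\{v^{(n)}<0\}$. If $n\ge1$ and $A_n=A_{n-1}$, then STOP.*

**(2)** *Solve $(M+\gamma\chi_{A_n})v^{(n+1)}=q$, increase $n$ by one, and go to step 1.*

A terminating sequence is continued as a constant one. Let $\mathcal V=\langle1,M^{-1}1\rangle$, the volume of the crack under unit pressure. The product $\beta\mathcal V$ is invariant under scaling.

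**Theorem 2.3.** *Assume* (A2) *or* (A3).

(a) *The inequalities $v^{(1)}\le v^{(2)}\le\cdots$ hold for all loads, all $\gamma>0$, and all $v^{(0)}$ if and only if $\Gamma$ obeys the maximum principle.*

(b) *If $\beta\mathcal V<1$, then $v^{(n)}\to v^\gamma$ in $V$ for all loads, all $\gamma>0$, and all $v^{(0)}$. The volumes $\int_\Gamma v^{(n)}$ are nondecreasing for $n\ge1$.*

**Proof.** For $n\ge1$ the residual satisfies

$$r_n:=q-Mv^{(n)}+\gamma(v^{(n)})^-=\gamma(\chi_{A_{n-1}}-\chi_{A_n})v^{(n)}\ge0,$$

and

$$(M+\gamma\chi_{A_n})(v^{(n+1)}-v^{(n)})=r_n.\tag{14}$$

Suppose that $\beta\mathcal V<1$, and put $K_Av=Mv+\gamma\chi_Av-\beta\int v$ for measurable $A\subset\Gamma$. This operator is coercive because $(\int v)^2\le\mathcal V\,m(v,v)$. By (12), $\langle K_Av^+,v^-\rangle\le0$. Testing $K_Av\ge0$ with $v^-$ shows that $K_A^{-1}$ preserves positivity. For $\beta=0$, equation (14) now gives the monotonicity in (a).

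To prove (b), we use the volume as a merit function, like the sum of components in [3]. Let $\psi_A=K_A^{-1}1$. Positivity gives $0\le\psi_\Gamma\le\psi_A\le\psi_\emptyset$. If $Z=\{\psi_\Gamma=0\}$, then $0\le K_\Gamma^{-1}\chi_Z\le\psi_\Gamma$, so $\langle\chi_Z,K_\Gamma^{-1}\chi_Z\rangle=0$. Hence $\psi_\Gamma>0$ almost everywhere.

The function $(M+\gamma\chi_A)\psi_A$ is the constant $1+\beta\int\psi_A$. Testing (14) with $\psi_{A_n}$ therefore gives

$$\int(v^{(n+1)}-v^{(n)})=\frac{\langle r_n,\psi_{A_n}\rangle}{1+\beta\int\psi_{A_n}}\ge\frac{\langle r_n,\psi_\Gamma\rangle}{1+\beta\int\psi_\emptyset}\ge0.$$

The iterates are bounded in $V\subset L^4$. Thus $\sum\langle r_n,\psi_\Gamma\rangle<\infty$, and $r_n\to0$ in measure and then in $L^2$. Strong monotonicity of the penalized equation gives $\|v^{(n)}-v^\gamma\|_V\lesssim\|r_n\|_2\to0$.

For the converse in (a), take $v^{(0)}=0$. Then $v^{(1)}=v^\circ$, and (14) gives $(M+\gamma\chi_{A_1})^{-1}(v^\circ)^-\ge0$. Given $\phi\in L^2$ with $\phi>0$, use Lemma 2.1 to let $v^\circ\to-\phi$ in $L^2$. Then $\chi_{A_1}\to1$ in measure, and the resolvent identity yields $(M+\gamma)^{-1}\phi\ge0$. By continuity this holds for all $\phi\ge0$. The spectral theorem now gives

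$$m(v^+,v^-)=\lim_{\gamma\to\infty}\gamma\big(v^+-\gamma(M+\gamma)^{-1}v^+,\,v^-\big)_{L^2}\le0.\qquad∎$$

**Remark 2.1.** In case (b) the displacements converge as well, and for bounded $\Omega$ the rate is superlinear by [2, Theorem 2.1]. The criterion also covers any fixed number of arcs of length $\ell$ that satisfy (G2) and are at least $\ell/\eta$ apart, provided $\eta$ is small enough. Indeed, for $\ell=2$ the proof of (10) gives $\beta\lesssim\eta$ and $\mathcal V\lesssim1$.

## 3. THE M-MATRIX PROPERTY FOR DISCRETIZED PROBLEMS

Assume (A2). Let $\phi_i$ be the interior hat functions of a uniform mesh of size $h$ on $J$. We restrict both $y$ and $t$ in (7) to their span and retain the exact form $w$. This is a Galerkin boundary element method. For isotropic bodies it means that the normal and tangential jumps are piecewise linear. Eliminating $t$ leaves a linear complementarity problem for the nodal values of $y$, with a symmetric positive definite matrix $\hat M$.

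**Theorem 3.1.**

(a) *Under* (G2) *with sufficiently small $\eta=\eta(c,\alpha)$, the matrix $\hat M$ is a nonsingular $M$-matrix for every $h$.*

(b) *For every crack satisfying* (A2), *$\hat M=\hat K+\hat S$ with a nonsingular $M$-matrix $\hat K$ and $\|\hat S\|_1\lesssim h$.*

**Proof.** Put $\eta=1$ in case (b). Let $t_i=D^{-1}C\phi_i$, and let $e_i$ be the error of its Galerkin approximation. By Galerkin orthogonality and (10),

$$\hat M_{ij}=\langle P\phi_i,\phi_j\rangle+\langle T\phi_i,\phi_j\rangle+\langle De_i,e_j\rangle.$$

The operator $G$ maps $H^{-1/4}$ to $\tilde H^{3/4}$ [20], and $L^{4/3}\subset H^{-1/4}$. From $t_i=G(C\phi_i-T_Dt_i)$ and coercivity we obtain

$$\|t_i\|_{\tilde H^{3/4}}\lesssim\|C\phi_i\|_{4/3}\lesssim\eta h^{3/4}.$$

Céa's lemma and nodal interpolation give $\|e_i\|_V\lesssim h^{1/4}\|t_i\|_{\tilde H^{3/4}}\lesssim\eta h$.

Let $i\ne j$ be nodes on the same arc. For neighbors, $\langle P\phi_i,\phi_j\rangle=(9\log3-16\log2)/(2\pi)<0$. Otherwise this entry is at most $-1/(\pi(|i-j|+2)^2)$. With $\delta=h|i-j|\le2$ and constants $c_1,c_2>0$ we obtain

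$$\hat M_{ij}\le h^2\big(-c_1\delta^{-2}+c_2\eta\,\delta^{\alpha-1}+c_2\eta^2\big).$$

This is negative for small $\eta$, which proves (a).

In general it shows that the positive off-diagonal entries are $O(h^2)$. The same bound holds between different arcs. Let $\hat S$ consist of these entries, with the diagonal chosen so that all row sums vanish. Then $\|\hat S\|_1\lesssim h$, and $\hat S$ is negative semidefinite. Hence $\hat M-\hat S$ is positive definite with nonpositive off-diagonal entries. ∎

In case (a), [3, Theorem 3.2] applies to the unpenalized active set method. It converges from every initial guess, with $y^{(n)}\le y^{(n+1)}$ for $n\ge1$ and $y^{(n)}\ge0$ for $n\ge2$.

Part (b) shows that closeness to an $M$-matrix, as observed in [2], is automatic for this discretization on fine meshes. By itself it does not ensure the smallness needed for global convergence, since the least eigenvalue of $\hat K$ is also $O(h)$.

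## 4. EXAMPLES

### 4.1. Circular Arcs

For an isotropic material $Y(e)=Y$ is constant.

**Theorem 4.1.** *Let $\Omega=\mathbb R^2$ be isotropic, and let $\Gamma=\{e^{i\phi}:|\phi|<\vartheta\}$ with $0<\vartheta<\pi$. Then*

$$k(x,y)=\frac Y{4\pi}\Big(\frac1{r^2}-1-\log\frac r{\sin(\vartheta/2)}\Big),\qquad r=|x-y|.\tag{15}$$

*The maximum principle holds if and only if $\vartheta\le\vartheta^*$, where $\vartheta^*$ is the unique root in $(0,\pi/6)$ of*

$$4\sin^2\vartheta\,\big(1+\log(4\cos(\vartheta/2))\big)=1.\tag{16}$$

*Numerically, $2\vartheta^*\approx37.9^\circ$. If $2\vartheta\le140^\circ$, then Algorithm 1 converges for all loads, all $\gamma>0$, and all $v^{(0)}$.*

**Proof.** Up to a constant matrix, $\mathcal E(x)=\frac Y{4\pi}(-I\log|x|+x\otimes x/|x|^2)$. In complex notation write $b=(v+it)e^{i\phi}=\sum b_je^{ij\phi}$. On the unit circle $(\bar x-\bar y)/(x-y)=-1/(xy)$, so (5) becomes

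$$\frac4Yw(b,b)=2\pi\sum_j|j||b_j|^2+\frac1{2\pi}\Big[\Big(\int v\Big)^2-\Big(\int t\Big)^2\Big].\tag{17}$$

Let $\mathcal L$ have the kernel $-\pi^{-1}\log r$, that is, the Fourier multiplier $1/|j|$ for $j\ne0$ and $0$ for $j=0$. Shift the index in (17) and use $|j+1|=|j|+\operatorname{sgn}j$ for $j\neq0$. This gives

$$\frac4Yw(b,b)=\langle\mathcal Lv',v'\rangle-\langle\mathcal Lv,v\rangle+\frac1\pi\Big(\int v\Big)^2+\langle\mathcal L(t'+v),t'+v\rangle.$$

The last term is the logarithmic energy of a distribution on $\bar\Gamma$ with prescribed mass $\int v$. It is minimal for the corresponding multiple of the equilibrium measure. That measure has a density in $L^p$ for $p<2$, so it corresponds to an admissible $t$. The capacity of the arc is $\sin(\vartheta/2)$ [21], so the minimum is $-\pi^{-1}(\int v)^2\log\sin(\vartheta/2)$. This proves (15).

The kernel decreases in $r$ and is negative at $r=1$. Hence the principle fails for $\vartheta\ge\pi/6$. For smaller $\vartheta$ it holds exactly when $k\ge0$ at $r=2\sin\vartheta$. The left-hand side of (16) is increasing on $(0,\pi/6)$, which gives the threshold.

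Put $\xi=\sin^2(\vartheta/2)$. The Cauchy integral $\Phi$ of $b$ is holomorphic on the Riemann sphere outside $\bar\Gamma$. It satisfies $\Phi'(0)=b_1$ and has Dirichlet integral $\pi\sum|j||b_j|^2$. By inversion, the conformal radius of this domain at $0$ is $\xi^{-1/2}$. Transplanting $\Phi$ to the disk gives $\sum|j||b_j|^2\ge|b_1|^2/\xi$. Since $2\pi b_1=\int v+i\int t$, formula (17) implies

$$\mathcal V\le\frac{8\pi\xi}{Y(1+\xi)}.$$

For $\vartheta\le\pi/2$, combining this with (15) at $r=2\sin\vartheta$ shows that $\beta\mathcal V<1$ whenever

$$\xi\big(1+2\log4+\log(1-\xi)\big)-\frac1{8(1-\xi)}<1.$$

The left-hand side is at most $3.65\xi-\xi^2-\frac18$, which is less than $1$ for $\xi\le\frac13$. As $\sin^2 35^\circ<\frac13$, Theorem 2.3(b) applies. ∎

### 4.2. Cracks with Small Curvature

The Hölder seminorm cannot be omitted from (G2).

**Theorem 4.2.** *Let $\Omega=\mathbb R^2$, with any tensor $c$. There are $C^\infty$ arcs of length $2$ that violate the maximum principle and whose curvatures tend to zero uniformly and in total variation.*

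**Proof.** Fix $R>0$, and put $\delta_n=e^{-nR}$, $s_\pm=\pm\frac12$, and

$$\Theta_n(s)=\frac1n\Big(\sqrt{s^2+\delta_n^2}-\delta_n\Big),\qquad\theta(s)=\Theta_n(s-s_+)-\Theta_n(s-s_-).$$

The unit tangent is a smooth function of the angle $\theta$ in (7). Thus $\theta$ defines a smooth unit-speed arc with $\|z''\|_\infty+\|z'''\|_1\lesssim1/n$.

Besides (6) we have $\zeta_{sr}=\int_0^1\tau(1-\tau)z'''(\tau s+(1-\tau)r)\,d\tau$. Hence

$$|F_{sr}|\lesssim\frac1{n|s-r|},\qquad\sup_r\int|F_{sr}|\,ds\lesssim\frac1n.$$

It follows that $T_N(s_+,s_-)\to0$ and, by Schur's test, $\|T_D\|_{L^2\to L^2}\to0$. By (8),

$$T_C(s,s_\pm)=\pm\frac{\Theta_n(s-s_\pm)}{\pi(s-s_\pm)^2}+\text{remainder},$$

where the remainder tends to zero in $L^1$ and uniformly away from $s_\pm$. The main term has one sign and tends to zero uniformly away from $s_\pm$. Its integral tends to $\pm2R/\pi$.

In particular, $GC(\cdot,s_\pm)$ is bounded in $L^2$. The last term of (9) therefore tends to zero at $(s_+,s_-)$, and so do all terms containing $\theta'$. We obtain

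$$\lim_{n\to\infty}T(s_+,s_-)=-\lim_{n\to\infty}\big\langle T_C(\cdot,s_+),\,GT_C(\cdot,s_-)\big\rangle=\frac{4R^2}{\pi^2}\,G(s_+,s_-).$$

Choose $R$ so that this limit exceeds $1/\pi$. For a smooth arc, $T$ is continuous off the diagonal. By (10), $k<0$ near $(z(s_+),z(s_-))$ for all large $n$. ∎

### 4.3. Two Parallel Cracks

Let $\Omega\subset\mathbb R^2$ be bounded and contain $[0,1]\times\{0\}$. Let $\Gamma=(0,1)\times\{0,\delta\}$ with $\nu=(0,1)^\top$, and let $c$ be arbitrary. The material between the cracks acts as a clamped beam.

Put $Y=Y((1,0)^\top)$, and let $\varsigma=1$ on the lower crack and $\varsigma=-1$ on the upper one. The Green function of $d^4/ds^4$ on $(0,1)$ with clamped ends is the symmetric kernel

$$\mathcal G(s,r)=\tfrac16s^2(1-r)^2(3r-s-2sr),\qquad s\le r.$$

**Lemma 4.1.** *Identify $L^2(\Gamma)$ with $L^2(0,1)^2$. As $\delta\to0$, the operator $\frac{Y\delta^3}{12}M^{-1}$ converges in norm to the operator with kernel $\varsigma(x)\varsigma(y)\mathcal G(x_1,y_1)$.*

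**Proof.** We use the standard rescaling of thin structures [22]. Suppose that $a(u,u)\lesssim\delta^3$ along a sequence $\delta\to0$. The exterior of the strip $[0,1]\times[0,\delta]$ is covered by a fixed Lipschitz domain and four rectangles that overlap it and have uniformly bounded shape. Korn's inequality is therefore uniform there, and the exterior $H^1$-norm of $u$ is $O(\delta^{3/2})$.

For a small fixed $\rho$ define $U(x_1,\xi)=(u_1/\delta,u_2)(x_1,\delta\xi)$ on $(-\rho,1+\rho)\times(0,1)$. In $L^2$, the strain $\varepsilon_{11}(U)$ is bounded, and $\varepsilon_{12}(U),\varepsilon_{22}(U)\to0$. On the two end pieces, $U_1$ is bounded and $U_2\to0$. By Korn's inequality, a subsequence converges weakly in $H^1$ to $(\phi(x_1)-(\xi-\frac12)\psi'(x_1),\psi(x_1))$ with $\psi\in H_0^2(0,1)$. Consequently

$$\Lambda u\to\varsigma\psi\ \text{ in }L^2,\qquad\liminf\delta^{-3}a(u,u)\ge\frac Y{12}\int_0^1(\psi'')^2.$$

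For $\psi\in C_c^\infty(0,1)$ equality is attained as follows. Let $\tilde x=x_2-\delta/2$. Take $u=(-\tilde x\psi',\psi)-\frac12\tilde x^2\psi''\mathbf d$ in the strip and $u=0$ outside, where $\mathbf d\in\mathbb R^2$ is chosen so that the leading strain is a multiple of the minimizer defining $Y$.

Now let $p_\delta\rightharpoonup p$ in $L^2$. The field $\delta^3L^{-1}\Lambda^*p_\delta$ minimizes $\frac12\delta^{-3}a(u,u)-\langle p_\delta,\Lambda u\rangle$. The compactness just proved gives $\|\Lambda u\|_2^2\lesssim\delta^{-3}a(u,u)$, so these minimizers have energy $O(\delta^3)$. Hence $\delta^3M^{-1}p_\delta\to\varsigma\psi$ strongly, where $\psi$ minimizes $\frac Y{24}\int(\psi'')^2-\int_\Gamma p\varsigma\psi$. The limit operator is compact, so the convergence holds in norm. ∎

**Theorem 4.3.** *For every sufficiently small $\delta$ and every $\gamma\ge1$ there is a nonempty open set of tractions $g\in L^2(\Gamma_N)^2$ for which Algorithm 1, started from $v^{(0)}=0$, does not converge. The iterates $v^{(n)}$, $n\geq1$, visit three disjoint closed subsets of $L^2(\Gamma)$ cyclically.*

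**Proof.** The iteration reads $v^{(n+1)}+\mathcal K\chi_{A_n}v^{(n+1)}=v^\circ$ with $\mathcal K=\gamma M^{-1}$.

*Step 1: a cycle with three unknowns.* Take the points with abscissas $\frac13,\frac12$ on the lower crack and $\frac23$ on the upper crack. At these points the kernel of Lemma 4.1 gives the matrix $\Pi=\Delta\tilde\Pi\Delta$, where

$$\tilde\Pi=\begin{pmatrix}16&5&-11\\5&2&-5\\-11&-5&16\end{pmatrix},\qquad\Delta=4374^{-1/2}\operatorname{diag}\big(1,\tfrac{27}8,1\big).$$

Let $\tilde y^\circ=(-7,-21,70)^\top$. For an index set $\mathcal A$, solve $\tilde y=\tilde y^\circ+\tilde\Pi p$ with $\tilde y=0$ on $\mathcal A$ and $p=0$ off $\mathcal A$. The next active set consists of the indices with $p_i>0$ or $\tilde y_i<0$:

| $\mathcal A$ | $p$ | $\tilde y$ | next set |
|---|---|---|---|
| $\emptyset$ | $(0,0,0)$ | $(-7,-21,70)$ | $\{1,2\}$ |
| $\{1,2\}$ | $(-13,43,0)$ | $(0,0,-2)$ | $\{2,3\}$ |
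| $\{2,3\}$ | $(0,-2,-5)$ | $(38,0,0)$ | $\emptyset$ |

All deciding signs are strict. Put $y^\circ=\Delta\tilde y^\circ$ and $Q=\tau\Pi$, and consider

$$\bar y+Q\chi_{\mathcal A}\bar y=y^\circ,\qquad\mathcal A\mapsto\{i:\bar y_i<0\}.$$

As $\tau\to\infty$, we have $\bar y\to\Delta\tilde y$ and $-\tau\chi_{\mathcal A}\bar y\to\Delta^{-1}p$. So for a fixed large $\tau$ this iteration has the same cycle, and its three vectors $\bar y$ have no zero components.

Fix $\eta\in(0,1)$. It will be restricted below in terms of $Q$ and these vectors only.

*Step 2: embedding of the matrix.* Let $E=E_1\cup E_2\cup E_3\subset\Gamma$ be a union of disjoint sets of equal measure $\mu$. Let $\mathcal Q_E$ have the kernel $Q_{ij}/\mu$ on $E_i\times E_j$ and zero elsewhere.

First take intervals $I_i$ of length $\ell$ about the three points, and put $\gamma_\delta=\tau Y\delta^3/(12\ell)$. By Lemma 4.1 and continuity of $\mathcal G$, the compact self-adjoint operator

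$$\mathcal R=\gamma_\delta\chi_IM^{-1}\chi_I-\mathcal Q_I$$

has norm at most $\eta$ for a small fixed $\ell$ and all sufficiently small $\delta$. We may assume $\gamma_\delta<1$.

Given $\gamma\ge1$, let $E_i$ be a finely periodic subset of $I_i$ with volume fraction $\varphi=\gamma_\delta/\gamma$. Then $\chi_E\mathcal K\chi_E-\mathcal Q_E=\varphi^{-1}\chi_E\mathcal R\chi_E$. As the period tends to zero, $\chi_E$ converges weakly-$*$ to $\varphi\chi_I$. Compactness gives

$$\|\chi_E\mathcal R\chi_E\|\le\big\||\mathcal R|^{1/2}\chi_E|\mathcal R|^{1/2}\big\|\to\varphi\|\mathcal R\|.$$

We can therefore fix $E$ with $\|\chi_E\mathcal K\chi_E-\mathcal Q_E\|\le2\eta$. From now on, vectors in $\mathbb R^3$ are identified with step functions supported on $E$, and index sets with unions of the $E_i$.

*Step 3: choice of the load.* By (10) and $(P+T)^{-1}=G-GT(P+T)^{-1}$, the operator $\mathcal K$ maps $L^2$ to $L^\infty$. Put

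$$R=2+\|\mathcal K\|_{L^2\to L^\infty}(\|y^\circ\|_2+1).$$

Consider the tractions for which $v^\circ$ is sufficiently close in $L^2$ to $y^\circ+R\chi_{\Gamma\setminus E}$. By Lemma 2.1 they form a nonempty open set.

For these tractions the set $Z=\{x\notin E:v^\circ<R-1\}$ has arbitrarily small measure. Let $X=E\cup Z$, $\mathcal K_X=\chi_X\mathcal K\chi_X$, and $\|\cdot\|_X=\mu^{-1/2}\|\cdot\|_{L^2(X)}$. We may assume

$$\|v^\circ-y^\circ\|_X\le\eta,\qquad\|\chi_Xv^\circ\|_2\le\|y^\circ\|_2+1,\qquad\|\mathcal K_X-\mathcal Q_E\|\le3\eta.$$

Suppose that $A\subset X$ and $v+\mathcal K\chi_Av=v^\circ$. Since $\mathcal K$ is positive semidefinite, $\|\chi_Av\|_2\le\|\chi_Av^\circ\|_2$. Hence $v\ge1$ outside $X$. By induction, all active sets lie in $X$.

*Step 4: persistence of the cycle.* Let $\mathcal A$ be a member of the cycle, with vector $\bar y$, and put $\rho=\mu^{-1}|(A\cap E)\triangle\mathcal A|$. On $X$ we have

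$$(I+\mathcal K_X\chi_A)(v-\bar y)=v^\circ-y^\circ-(\mathcal K_X-\mathcal Q_E)\chi_A\bar y-\mathcal Q_E(\chi_A-\chi_{\mathcal A})\bar y.$$

The inverse of the operator on the left has norm at most $1+\|\mathcal K_X\|\le4+\|Q\|$. The last term is $O(\rho)$, because $\mathcal Q_E$ acts by averaging. Thus $\|v-\bar y\|_X\le c_1(\eta+\rho)$.

Since $\bar y$ has no zero components, Chebyshev's inequality bounds the discrepancy of the next active set by $c_2(\eta+\rho)^2$. Both constants depend only on Step 1. Choose $\eta$ so that $4c_2\eta\le1$ and $4c_1\eta$ is less than the mutual distances of the three vectors.

Initially $\rho=0$, so $\rho\le\eta$ at every step. The iterates therefore lie alternately within distance $2c_1\eta$ of the three vectors in the seminorm $\|\cdot\|_X$. These three sets are closed and disjoint. ∎
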